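# The Minimax Cost of Approximate Best Responses in Online Contract Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal repeatedly posts a bounded contract over $m$ outcomes and sees only the realized outcome. Ai, Simchi-Levi, and Zhong proved that the minimax regret is $\widetilde\Theta(T^{m/(m+1)})$ when agents optimize exactly. We determine how much inexactness this rate survives. Each agent may take any action within $\delta$ of his best payoff, and the benchmark is the profit that a fully informed principal could guarantee. For every fixed $m\ge3$, uniformly in $\delta\in[0,1]$ and up to a factor $\log^2T$, the minimax regret is of order
$$T^{m/(m+1)}+\delta^{(m-2)/(4m-2)}\,T^{(2m-2)/(2m-1)}.$$
The exact-response rate therefore extends to tolerances of order $T^{-2/(m+1)}$ and no further. The lower bound uses two agent types, one of whose small mistakes cancel the response jumps that would locate a good contract. We also show that no policy is optimal both for exact agents and for a fixed positive tolerance, and we determine the trade-off.

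## 1 Introduction

A contractor who faces a bonus schedule rarely finds the exactly best response. He may keep a familiar routine when switching would gain little, or confuse two nearly equal options. A principal who knows the environment can protect herself by paying a margin. A principal who must learn it has a second problem, because her data come from the same imprecise choices.

Ai, Simchi-Levi, and Zhong (2026) settled the learning problem for exact agents. They improved the regret exponent $1-1/(2m+1)$ of Zhu et al. (2023) to the optimal $1-1/(m+1)$ by exploiting the monotonicity of the average response. We show that nearly all of this gain depends on exact optimization. For $m\ge3$ and any fixed tolerance $\delta>0$, however small, the optimal exponent is $1-1/(2m-1)$. With three outcomes, the minimax regret is $\widetilde\Theta(T^{3/4}+\delta^{1/10}T^{4/5})$.

We prove three results. The first is a policy for every tolerance, which allows arbitrary type distributions and history-dependent mistakes. The second, and the main one, is a matching lower bound with two types and finitely many actions. The third says that a policy which keeps the optimal rate for exact agents must lose a further polynomial factor against inexact ones.

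The policy uses outcomes to locate a good contract only down to resolution $\sqrt\delta$. At that resolution it fits an ellipsoid to a sublevel set of a convex function built from the agents' payoffs. It then searches a lattice inside the ellipsoid.

The lower bound shows that this last search is unavoidable. A profitable region can be very thin when the agent's response jumps across it. With exact agents, revealed preference makes the jump visible from far away, and the learner can home in on it. With inexact agents, a second type can jump in the opposite direction at a cost of at most $\delta$ to himself. The average response then carries no trace of the region.

**Related work.** Online contract design goes back to Ho, Slivkins, and Vaughan (2016). Our benchmark is the robust optimum of Bacchiocchi et al. (2025), which parallels the robust Stackelberg equilibrium of Gan et al. (2023). Bacchiocchi et al. let the agent take the approximate best response that is worst for the principal and obtain regret $\widetilde O(T^{1-1/(2m+2)})$. Our upper bound covers that rule and improves their exponent. Our lower bound uses a different admissible rule and is not claimed for theirs. Approximate responses also arise from non-myopic agents (Haghtalab et al., 2022) and learning agents (Lin and Chen, 2024).

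Several tools are borrowed. Moving a contract toward the value vector appears in Dütting, Roughgarden, and Talgam-Cohen (2021) and in Zhu et al. (2023). The reduced coordinates, the grid of Minty (1962) coordinates, and the master over paused simulators come from Ai et al. (2026). Ellipsoidal rounding is classical (Grötschel, Lovász, and Schrijver, 1988), and Agarwal et al. (2013) use noisy cuts with adaptive sample sizes. Perturbed equal-revenue instances go back to Kleinberg and Leighton (2003). Our adaptation argument follows the pattern of Locatelli and Carpentier (2018) and Hadiji (2019).

Sections 2 and 3 state the model and results. Sections 4–6 treat the upper bound and Section 7 the lower bound. The appendices complete the proofs.

## 2 Model and Learning Objective

There are $m\ge3$ outcomes, and we write $n=m-2$. The value vector $v\in[0,1]^m$ is public, and a contract is a vector $f\in[0,1]^m$.

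**Assumption 1 (Approximate best responses).** In each round a fresh type $\theta$ is drawn from a fixed distribution. His action $a\in A_\theta$ has outcome law $p_{\theta,a}$ and cost $c_{\theta,a}$. Its *deficit* is
$$\Gamma_{\theta,a}(f)=\max_{a'\in A_\theta}\{p_{\theta,a'}\cdot f-c_{\theta,a'}\}-(p_{\theta,a}\cdot f-c_{\theta,a}),$$
where the maximum is attained. The agent takes an action of deficit at most $\delta$. The rule that selects it is part of the instance and may be random and history-dependent. The functions of $\theta$ used below, including a choice of exact best response, are measurable.

In round $t$ the principal posts $f_t$, observes the one-hot outcome $X_t$, and earns $Y_t=X_t\cdot(v-f_t)$. A contract guarantees her
$$\Psi(f)=\mathbb E_\theta\inf\{p_{\theta,a}\cdot(v-f):\Gamma_{\theta,a}(f)\le\delta\}.$$
With $\mathrm{OPT}=\sup_f\Psi(f)$, her regret is
$$\mathfrak R_T=T\cdot\mathrm{OPT}-\mathbb E\sum_{t\le T}Y_t.$$
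Let $\mathcal I_{m,\delta}$ be the class of these instances and $\mathfrak R_T^\star(m,\delta)$ its minimax regret. Constants $c_m,C_m>0$ depend only on $m$ and may vary between occurrences. Unmarked norms are Euclidean.

At $\delta=0$ this is the benchmark of Ai et al. To see this, let $u(f)\ge\Psi(f)$ be the profit under a fixed rule. For $t\in(0,1)$, best responses $a$ to $(1-t)f+tv$ and $a'$ to $f$ satisfy $(p_{\theta,a}-p_{\theta,a'})\cdot(v-f)\ge0$. Hence $\Psi((1-t)f+tv)\ge(1-t)u(f)$, and $\mathrm{OPT}=\sup u$.

For $\delta\in(0,1/2]$, no policy can compete with $\sup u$. Let working produce outcome $1$, of value one, at cost $1/2$. Let shirking produce outcome $m$, of value zero, for free. Suppose the agent works only when $f_1-f_m>1/2+\delta$ or $f=(s,0,\dots,0)$, with $s$ drawn uniformly from $[1/2-\delta,1/2]$. That contract is almost surely never found, and every other contract loses at least $\delta$ against it.

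## 3 Main Results

All three theorems are governed by the number of places in which a gain of $\varepsilon$ can be hidden,
$$K(\varepsilon,\delta)=\frac1\varepsilon\left(\frac{\max\{\varepsilon,\sqrt\delta\}}{\varepsilon^2}\right)^{n}.$$
The equation $K(\varepsilon,\delta)=\varepsilon^2T$ has the solution
$$\varepsilon_T=\max\left\{T^{-1/(m+1)},\ (\delta^{n/2}/T)^{1/(2m-1)}\right\}.$$

**Theorem 1 (Upper bound at every tolerance).** For $\delta\in[0,1]$, $T\ge2$, and $\varepsilon\in[1/T,1]$, Algorithms 1–2 satisfy
$$\mathfrak R_T\le C_m\left(\varepsilon T+\frac{K(\varepsilon,\delta)}{\varepsilon}\log^2T\right)$$
on every instance in $\mathcal I_{m,\delta}$. The choice $\varepsilon=\varepsilon_T$ gives $\mathfrak R_T\le C_m\varepsilon_TT\log^2T$.

*Proof sketch.* Put $\sigma=\max\{\varepsilon,\sqrt\delta\}$. We use $O(1/\varepsilon)$ slices of contract space and $O(\sigma^{-n})$ Minty coordinates per slice. Each pair yields an ellipsoid with $O((\sigma/\varepsilon)^{2n})$ candidate contracts. This makes $O(K)$ candidates, and rejecting one costs $\widetilde O(1/\varepsilon)$. ∎

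**Theorem 2 (Matching two-type lower bound).** For $\delta\in[0,1]$ and $T\ge1$, every policy has $\mathfrak R_T\ge c_m\varepsilon_TT$ on some instance in $\mathcal I_{m,\delta}$. The instance has $v=(1,\dots,1,0)$, two equally likely types, finitely many actions, costs in $[0,1+\delta]$, and a deterministic selection rule that ignores the history.

*Proof sketch.* The first type's response jumps by order $\sqrt\delta$ across $n$ hidden hyperplanes. Near their intersection lies a profitable region of length about $\varepsilon$ and width about $\varepsilon^2/\sigma$ in each of $n$ directions. The second type cancels the jumps. This gives $\Omega(K)$ instances, each of which agrees with one baseline outside its own region and differs from it by $O(\varepsilon)$ inside. Finding the region takes $\Omega(K/\varepsilon^2)$ rounds. ∎

The two theorems give
$$\mathfrak R_T^\star(m,\delta)=\widetilde\Theta_m\left(T^{m/(m+1)}+\delta^{(m-2)/(4m-2)}T^{(2m-2)/(2m-1)}\right).\tag{1}$$

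**Theorem 3 (Price of hedging against inexact agents).** Let $\delta\in(0,1]$, $T\ge2$, $R\ge T^{m/(m+1)}$, and $\varepsilon_R=(\delta^{n/2}/R)^{1/(2m-2)}$.

1. A policy with regret at most $R$ on all of $\mathcal I_{m,0}$ has regret at least $c_m\varepsilon_RT$ on some instance in $\mathcal I_{m,\delta}$.
2. Some policy has regret at most $C_mR\log^2T$ on $\mathcal I_{m,0}$ and at most $C_m(\varepsilon_RT+R\log^2T)$ on $\mathcal I_{m,\delta}$.

**How far does the exact-response rate extend?** The two terms of (1) cross at $\delta=T^{-2/(m+1)}$. Smaller mistakes are free, and polynomially larger ones are polynomially costly. For fixed $\delta>0$ the exponent is that of the ray discretization of Zhu et al. applied to $m-1$ payment differences. Removing the common payment level still helps, but monotonicity no longer improves the exponent.

**Interpretation.** A principal cannot postpone the question of whether her agents are exact. With three outcomes and fixed $\delta>0$, she can secure regret $\widetilde O(T^{4/5})$. If she insists on $\widetilde O(T^{3/4})$ whenever the agents are exact, her best guarantee at tolerance $\delta$ becomes $\widetilde\Theta(T^{13/16})$.

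## 4 Incentive Margins and Approximate Convex Geometry

We use the coordinates of Ai et al. The payment differences $x=f_{-m}-f_m\mathbf 1$ range over the convex polytope
$$\mathcal D=\{x\in\mathbb R^{m-1}:\max(0,x_1,\dots,x_{m-1})-\min(0,x_1,\dots,x_{m-1})\le1\},$$
which contains $\bar v=v_{-m}-v_m\mathbf1$. Posting $x$ means posting $(x+\lambda(x)\mathbf1,\lambda(x))$, where $\lambda(x)=-\min(0,x_1,\dots,x_{m-1})$. This is the cheapest contract with differences $x$. Deficits depend only on $x$, so restricting to these contracts preserves $\mathrm{OPT}$.

Write $\bar p_a$ for the first $m-1$ entries of $p_{\theta,a}$, suppressing $\theta$. If these entries have mean $Q$, the expected profit is
$$u(x,Q)=v_m-\lambda(x)+Q\cdot(\bar v-x),$$
which is $2$-Lipschitz in $x$ for the sup norm. Call $Q$ *feasible at $x$* if $Q=\mathbb E\bar p_a$ for some possibly random choice, by each type, of an action with $\Gamma_a(x)\le\delta$. Averages of vectors feasible at $x$ are feasible at $x$.

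Fix $x^\star$ with $\Psi(x^\star)\ge\mathrm{OPT}-\varepsilon$, and put $w=\bar v-x^\star$. If $\|w\|_\infty<2\varepsilon$, then posting $\bar v$ earns at least $\mathrm{OPT}-5\varepsilon$ on every outcome, because $u(\bar v,\cdot)$ is constant.

Otherwise choose $i$ with $|w_i|=\|w\|_\infty$, and choose $t$ with $t|w_i|\in[\varepsilon,2\varepsilon]$ so that
$$x^\circ=x^\star+tw\quad\text{satisfies}\quad x_i^\circ\in\varepsilon\mathbb Z.$$
Then $\varepsilon/2\le t\le1$ and $x^\circ\in\mathcal D$. Let $a^\circ$ be each type's exact best response at $x^\circ$, and set
$$Q^\circ=\mathbb E\bar p_{a^\circ},\qquad D(x)=\mathbb E\,\Gamma_{a^\circ}(x).$$
The function $D$ is convex, vanishes at $x^\circ$, and takes values in $[0,4]$ on $\mathcal D$.

**Lemma 1 (Response inequalities).** Let $x,x'\in\mathcal D$ and let $Q$ be feasible at $x$. Then
$$D(x')\ge D(x)+(Q-Q^\circ)\cdot(x'-x)-\delta,\tag{2}$$
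$$\mathrm{OPT}-u(x,Q)\le5\varepsilon+2\|x-x^\circ\|+\tfrac2\varepsilon\big[\delta+(Q-Q^\circ)\cdot(x-x^\circ)\big].\tag{3}$$
If $x=x^\circ+\kappa(x'-x^\circ)$ with $0\le\kappa\le1/2$, then also
$$\mathrm{OPT}-u(x,Q)\le5\varepsilon+2\|x-x^\circ\|+\tfrac{4\kappa}\varepsilon\big[\delta+D(x')\big].\tag{4}$$

*Proof.* Fix a type and an action with $\Gamma_a(x)\le\delta$. The function $L=\Gamma_a-\Gamma_{a^\circ}$ is affine with gradient $\bar p_{a^\circ}-\bar p_a$. It satisfies
$$L(x')\ge-\Gamma_{a^\circ}(x'),\qquad L(x)\le\delta-\Gamma_{a^\circ}(x),\qquad L(x^\circ)=\Gamma_a(x^\circ).$$
Subtracting the first two relations and averaging gives (2).

Let $\psi$ be the profit that $x^\star$ guarantees from this type, and let $a^\star$ be his best response there. If $u(x^\star,\bar p_a)<\psi$, then $\Gamma_a(x^\star)\ge\delta$, and so
$$\Gamma_a(x^\circ)\ge\Gamma_a(x^\star)+t(\bar p_{a^\star}-\bar p_a)\cdot w\ge\delta+t\big(\psi-u(x^\star,\bar p_a)\big).$$
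In every case, the Lipschitz bound therefore gives
$$\psi-u(x,\bar p_a)\le4\varepsilon+2\|x-x^\circ\|+\tfrac2\varepsilon(\Gamma_a(x^\circ)-\delta)_+.$$
For (3), bound the positive part by $L(x^\circ)\le\delta+(\bar p_a-\bar p_{a^\circ})\cdot(x-x^\circ)$. For (4), use
$$\delta\ge L(x)\ge(1-\kappa)\Gamma_a(x^\circ)-\kappa\Gamma_{a^\circ}(x'),$$
which bounds the positive part by $2\kappa(\delta+\Gamma_{a^\circ}(x'))$. Averaging and using $\mathbb E\psi\ge\mathrm{OPT}-\varepsilon$ finishes the proof. ∎

Inequality (2) makes $D$ learnable down to height $\delta$. Inequality (4) says that a shrunken copy of the sublevel set at that height consists of good contracts.

## 5 The Ellipsoid-Rounding Algorithm

Set
$$\sigma=\max\{\varepsilon,\sqrt\delta\},\qquad\kappa=\frac{\varepsilon^2}{2\sigma^2},\qquad\iota=2m^2\log(2mT),\qquad\beta_N=\sigma^2+\frac\iota N.$$
A *slice* is a set $\Sigma=\{x\in\mathcal D:x_i=s\}$ with $i<m$ and $s\in\varepsilon\mathbb Z\cap[-1,1]$. On a slice we delete coordinate $i$ from payment differences and from reduced outcome vectors. Thus $\Sigma\subseteq[-1,1]^n$, and $\Sigma$ contains the unit cube $\min(0,s)\mathbf1+[0,1]^n$. Let $\mathcal Z$ be a $\sigma$-net of $[-1,2]^n$ with at most $C_m\sigma^{-n}$ points, and let $\mathbb B$ be the unit ball.

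**Algorithm 1 (Simulator for a slice $\Sigma$ and a point $z\in\mathcal Z$).** Maintain an ellipsoid $E=\bar y+M\mathbb B$, initially $\sqrt n\,\mathbb B$, and repeat the following steps.

1. If $\operatorname{vol}(E)<(\sigma^2/2m)^n$, quit and release nothing.
2. Examine the $2n$ points $y=\bar y\pm Me_j/(4n)$ in turn, until one yields a *cut* $\gamma$.
   - If $y\notin\Sigma$, take $\gamma\ne0$ with $\gamma\cdot(y'-y)\le0$ for all $y'\in\Sigma$.
   - If $y\in\Sigma$, *probe* it by posting $y$ once per call. After $N$ calls with mean outcome $\bar X_N$, put $\gamma_N=y+\bar X_N-z$. Take $\gamma=\gamma_N$ as soon as $\|M^\top\gamma_N\|\ge12n\beta_N$. The point *passes* if this does not happen within $\lceil\iota/\sigma^2\rceil$ calls.
3. Given a cut, replace $E$ by the least-volume ellipsoid containing
$$\{y'\in E:\gamma\cdot(y'-\bar y)\le\|M^\top\gamma\|/(2n)\}.$$
4. If all $2n$ points pass, quit and release the points of the lattice $\bar y+\frac{\kappa}{104n^3}M\mathbb Z^n$ that lie in $E\cap\Sigma$.

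Step 3 is a shallow cut, and it multiplies the volume by a constant $\vartheta_n<1$ (Grötschel et al., 1988, Section 3.3). For $n=1$ the constant is $3/4$. Steps that post nothing are carried out immediately.

**Algorithm 2 (Master).** Keep a pool of *arms*. Initially it contains all simulators and the fixed contract $\bar v$. Each arm has a budget $B=B_m\iota^2/\varepsilon$, where $B_m$ is a large constant. In each round call an arm that maximizes the index
$$\frac{\text{its total realized profit}+B}{\text{its number of calls}},$$
taken to be $+\infty$ before its first call. When a simulator quits, replace it by one fixed-contract arm for each point it releases.

## 6 Proof of Theorem 1

A *run* is the sequence of calls belonging to one probe or one fixed-contract arm. Let $\mathcal E$ be the event that, for every run and every $N$ it reaches, its first $N$ calls satisfy
$$\Big\|\sum\big(X_t-\mathbb E[X_t\mid\text{past}]\big)\Big\|_1\le\sqrt{\iota N}.$$
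Appendix A shows that $\mathbb P(\mathcal E)\ge1-1/T$. Call an arm *safe* if its index never falls below $\mathrm{OPT}-12\varepsilon$.

**Lemma 2 (A safe simulator).** Suppose $\|w\|_\infty\ge2\varepsilon$. Consider a simulator with slice $\{x\in\mathcal D:x_i=x_i^\circ\}$ whose point $z$ is within $\sigma$ of $(x^\circ+Q^\circ)_{-i}$. On $\mathcal E$ it is safe, and if it quits, it releases a safe arm.

The proof is in Appendix B.

**Lemma 3 (Accounting).** If in every round the pool has an arm of index at least $\tau$, where $\tau\le1$, then $\sum_tY_t\ge T\tau-\sum_{\text{arms}}(B+2)$. The budgets may differ between arms.

*Proof.* Consider an arm called $N\ge1$ times. Its index was at least $\tau$ before its last call, and that call earned at least $-1$. Its total profit is thus at least $(N-1)\tau-B-1\ge N\tau-B-2$. Sum over the arms. ∎

*Proof of Theorem 1.* On $\mathcal E$ the pool always contains a safe arm. It is $\bar v$ when $\|w\|_\infty<2\varepsilon$, and Lemma 2 supplies it otherwise. The number of arms ever created is at most
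$$C_m\varepsilon^{-1}\sigma^{-n}\kappa^{-n}\le C_mK(\varepsilon,\delta).$$
Lemma 3 bounds the realized regret on $\mathcal E$ by $12\varepsilon T+C_mK(\varepsilon,\delta)\iota^2/\varepsilon$. The complement of $\mathcal E$ adds at most $2$ in expectation. ∎

Bacchiocchi et al. define approximate responses by the strict inequality $\Gamma_a<\delta$. Lemma 1 uses only $\Gamma_a(x^\star)\ge\delta$ for excluded actions, so Theorem 1 holds under their convention too.

*Proof of Theorem 3, part 2.* Put $\varepsilon_0=T^{-1/(m+1)}$ and $\varepsilon_1=\max\{\varepsilon_0,\varepsilon_R\}$. Run one master on the union of the pools for $(\varepsilon_0,0)$ and $(\varepsilon_1,\delta)$, each with its own budget. Both $K(\varepsilon_0,0)/\varepsilon_0$ and $K(\varepsilon_1,\delta)/\varepsilon_1$ are at most $R$, so the sum in Lemma 3 is at most $C_mR\log^2T$. On $\mathcal E$, apply that lemma with $\tau=\mathrm{OPT}-12\varepsilon_0$ for $\mathcal I_{m,0}$ and with $\tau=\mathrm{OPT}-12\varepsilon_1$ for $\mathcal I_{m,\delta}$. Since $\varepsilon_0T\le R$, both bounds follow. ∎

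## 7 A Matching Lower Bound

Both lower bounds follow from one family of instances, built in Appendix C.

**Proposition 1 (Hidden regions).** There is $c_m^\ast>0$ with the following property. For every $\delta\in[0,1]$ and every power of two $\varepsilon\le c_m^\ast$, there are an instance $I_0\in\mathcal I_{m,0}$ and instances $I_l\in\mathcal I_{m,\delta}$ of the form in Theorem 2 such that, for every $T$ and every policy,
$$\min\{\varepsilon T,\ \mathfrak R_T(I_0)\}\le c_m^\ast\frac{K(\varepsilon,\delta)}\varepsilon\quad\Longrightarrow\quad\max_l\mathfrak R_T(I_l)\ge\frac{\varepsilon T}{4000}.$$

In the baseline, the agent chooses an effort level and a mix of outcomes, and effort is calibrated to keep the profit nearly flat. An alternative splits the baseline response between two types. The first type can adjust his output by order $\mu$ in each of $n$ directions, and he does so optimally. This confines a slightly discounted action, which lacks the adjustments, to a region of width about $\varepsilon^2/\mu$.

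The second type makes the opposite adjustments. He can correct an adjustment only while choosing a mix near or beyond the hidden one. His mistake therefore costs him $O(\mu^2)$ under every contract, and we can take $\mu$ of order $\sqrt\delta$.

**Relation to the exact-response construction.** Ai et al. also discount one action and describe its region by an aggregate deficit. Their regions have width about $\varepsilon$ in every direction, and their upper bound rules out hiding polynomially more regions among exact agents. The new elements are the jumps that narrow each region and the second type that conceals them.

*Proof of Theorem 2.* For a small constant $a>0$, let $\varepsilon$ be the power of two in $(a\varepsilon_T/2,a\varepsilon_T]$. Then $K(\varepsilon,\delta)/\varepsilon^2\ge a^{-3}T$, so $\varepsilon T\le a^3K(\varepsilon,\delta)/\varepsilon$. Proposition 1 applies once $a$ is small in terms of $m$. ∎

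*Proof of Theorem 3, part 1.* Let $\varepsilon$ be the power of two in $(a\varepsilon_R/2,a\varepsilon_R]$. Then
$$K(\varepsilon,\delta)/\varepsilon\ge\delta^{n/2}\varepsilon^{-(2m-2)}\ge a^{-2}R\ge a^{-2}\mathfrak R_T(I_0).$$
Proposition 1 again applies for small $a$. ∎

## 8 Conclusion

The rate $T^{m/(m+1)}$ tolerates optimization errors up to order $T^{-2/(m+1)}$. Beyond that point the errors of one type can erase the information in the choices of another, and the exponent rises to $1-1/(2m-1)$ at any fixed tolerance.

Our lower bound uses both the second type and the freedom in his selection rule. We have not determined the optimal exponent for a single type with a deterministic rule, or for agents who always take the approximate response that is worst for the principal. Theorem 1 is an upper bound in both cases.

## Appendix A. Concentration

Identify a run by the round of its first call. Fix that round, a count $N$, and an outcome coordinate. Whether round $t$ is among the first $N$ calls of the run is decided before $X_t$ is drawn, and at most $N$ rounds qualify. By the Hoeffding–Azuma inequality, the centered sum over these rounds exceeds $\sqrt{\iota N}/m$ in absolute value with probability at most $2e^{-2\iota/m^2}$. A union bound gives
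$$\mathbb P(\mathcal E^c)\le2mT^2(2mT)^{-4}\le1/T.$$

A run posts a single contract, and $\|v-f\|_\infty\le1$. On $\mathcal E$, the realized profit of its first $N$ calls is therefore within
$$\sqrt{\iota N}\le N\varepsilon+\iota/\varepsilon\tag{5}$$
of the sum of their conditional means.

## Appendix B. Proof of the Safe-Simulator Lemma

Work on $\mathcal E$ and in slice coordinates, writing $y^\circ$ for $x^\circ$. Define
$$\Phi(y)=D(y)+\tfrac12\|y-y^\circ\|^2,\qquad S=\{y\in\Sigma:\Phi(y)\le\sigma^2\}.$$
The function $\Phi$ is convex, vanishes at $y^\circ$, and is at most $4+2n=2m$ on $\Sigma$. Hence $S\supseteq y^\circ+\frac{\sigma^2}{2m}(\Sigma-y^\circ)$, and $\operatorname{vol}(S)\ge(\sigma^2/2m)^n$.

**One probe.** After $N$ calls at $y$, let $\bar Q$ be the average conditional mean of the reduced outcome. It is feasible at $y$. The vector $\tilde\gamma=y-y^\circ+\bar Q-Q^\circ$ satisfies
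$$\tfrac12\|\gamma_N-\tilde\gamma\|^2\le\tfrac12\big(\sqrt{\iota/N}+\sigma\big)^2\le\beta_N.$$
By (2), Young's inequality, and $\delta\le\beta_N$, every $y'\in\Sigma$ satisfies
$$\Phi(y')\ge\Phi(y)+\tilde\gamma\cdot(y'-y)+\tfrac12\|y'-y\|^2-\delta\ge\Phi(y)+\gamma_N\cdot(y'-y)-2\beta_N.\tag{6}$$
Substituting $2\|y-y^\circ\|\le\varepsilon+\|y-y^\circ\|^2/\varepsilon$ into (3) gives, in the same way,
$$\begin{aligned}\mathrm{OPT}-u(y,\bar Q)&\le6\varepsilon+\tfrac2\varepsilon\big[\delta+\tilde\gamma\cdot(y-y^\circ)-\tfrac12\|y-y^\circ\|^2\big]\\&\le6\varepsilon+\tfrac2\varepsilon\big[\gamma_N\cdot(y-y^\circ)+2\beta_N\big].\end{aligned}\tag{7}$$

**Cuts keep $S$.** If a probe yields a cut, then (6) shows that every $y'\in S$ has
$$\gamma\cdot(y'-y)\le3\beta_N\le\|M^\top\gamma\|/(4n).$$
The outer inequality also holds for a cut at $y\notin\Sigma$. Since $\gamma\cdot(y-\bar y)\le\|M^\top\gamma\|/(4n)$, Step 3 preserves $S\subseteq E$. The simulator therefore never quits at Step 1. By the volume decrease, it makes at most $C_m\log(2/\sigma)\le C_m\iota$ probes.

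**The simulator is safe.** Suppose call $N$ of a probe yields no cut. Since $y,y^\circ\in E$,
$$\gamma_N\cdot(y-y^\circ)+2\beta_N\le2\|M^\top\gamma_N\|+2\beta_N\le26n\beta_N.\tag{8}$$
If the probe continues after call $N$, then also $N\beta_N\le2\iota$. By (5), (7), and (8), those $N$ calls lose at most $7N\varepsilon+C_m\iota/\varepsilon$ against $\mathrm{OPT}$. The last call of a probe loses at most $2$. Summing over probes, the first $N$ calls of the simulator lose at most $7N\varepsilon+C_m\iota^2/\varepsilon$. It is therefore safe when $B_m$ is large.

**A released arm is safe.** Suppose all $2n$ points pass. At a pass $\beta_N\le2\sigma^2$, so (6) with $y'=y^\circ$ and (8) give $\Phi(y)\le52n\sigma^2$. This bound extends to the convex hull $H$ of the $2n$ points, and convexity gives $y^\circ+(H-y^\circ)/(52n)\subseteq S$.

The hull $H$ contains $\bar y+M[-1,1]^n/(4n^2)$. Hence the set
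$$G=y^\circ+\kappa(S-y^\circ)\subseteq S\subseteq E\cap\Sigma$$
contains a translate of $\frac{\kappa}{104n^3}M[0,1]^n$, and so it contains a released point. Points of $S$ are within $\sqrt2\sigma$ of $y^\circ$. By (4), every point of $G$ thus loses at most
$$5\varepsilon+2\sqrt2\kappa\sigma+8\kappa\sigma^2/\varepsilon\le11\varepsilon$$
per call in conditional mean. By (5), its arm is safe. ∎

## Appendix C. Proof of Proposition 1

Take $c_m^\ast\le1/(32\sqrt n)$ and put $J=1/\varepsilon$. Let $\eta$ be the power of two in $[\eta_0,2\eta_0)$, where
$$\eta_0=\min\{2\sqrt n\,\varepsilon,\ 32n\varepsilon^2/\sqrt\delta\}.$$
The second entry is $+\infty$ when $\delta=0$. Put $\mu=\eta\lfloor\sqrt\delta/(8\eta)\rfloor$. Since $\eta+\mu\ge\max\{\eta,\sqrt\delta/8\}$, we have
$$\eta\le4\sqrt n\,\varepsilon\le\tfrac18,\qquad\mu\le\tfrac{\sqrt\delta}8,\qquad\eta(\eta+\mu)\ge4n\varepsilon^2.\tag{9}$$

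Let $v=(1,\dots,1,0)$ and $\omega=1/100$. For a contract $f$, define $r=(r_0,\dots,r_n)\in[0,2]^{n+1}$ by $r_i=1-f_{i+1}+f_m$.

We describe an action by a pair $(q,W)$. It produces the first $m-1$ outcomes with probabilities $\omega q$ and outcome $m$ otherwise. Its cost is $\omega(\mathbf1\cdot q-W)$ plus a constant for the type, chosen so that his cheapest action is free. Up to that constant,
$$\text{agent's payoff}=f_m+\omega(W-q\cdot r),\qquad\text{principal's profit}=\omega\,q\cdot r-f_m.$$

**The baseline.** For $y\in\mathcal Y=\{0,\eta,\dots,1\}^n$, define the outcome mix
$$b(y)=\tfrac1n\big(n+\|y\|^2,\ 3-2y_1,\dots,3-2y_n\big).$$
Then
$$b(y)\cdot r=r_0+\tfrac1n\sum_{i=1}^n\big(3r_i+h_i(y_i)\big),\qquad h_i(t)=r_0t^2-2r_it.$$
Let $y_i(r)$ be the smallest grid minimizer of $h_i$, and put $g=g(r)=b(y(r))\cdot r$. Comparison with $y=\mathbf1$ gives
$$0\le g\le2r_0+\tfrac1n\sum_{i=1}^nr_i\le6.\tag{10}$$

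The effort levels are $k=J,\dots,6J$. Set $\alpha_J=11+\varepsilon/6$ and $\alpha_k=12/(k\varepsilon)-1$ for $k>J$, so that $\alpha_k$ decreases to $1$. Define
$$W_{6J}=0,\qquad W_k=W_{k+1}+k\varepsilon(\alpha_k-\alpha_{k+1}),\qquad\phi_k(g)=W_k-\alpha_kg.$$
Then $0\le W_k\le12\log6+\varepsilon/6<22$, and
$$\phi_k(g)-\phi_{k+1}(g)=(\alpha_k-\alpha_{k+1})(k\varepsilon-g).\tag{11}$$
Thus $k(r)=\max\{J,\lceil g(r)/\varepsilon\rceil\}$ maximizes $\phi_k(g(r))$. For $J<k<2J$ we have $3\varepsilon\le\alpha_k-\alpha_{k+1}\le12\varepsilon$.

The instance $I_0$ has one type, with actions $\big(\frac12(1+\alpha_k)b(y),\frac12W_k\big)$. He takes the exact best response
$$q_0(r)=\tfrac12(1+\alpha_{k(r)})\,b(y(r)).$$
The resulting profit satisfies
$$u_0\le\omega(6+\varepsilon/12)\ \text{ always},\qquad u_0\le6\omega\ \text{ when }k(r)>J.\tag{12}$$
The first bound is attained at $f=(\frac23,\dots,\frac23,0)$, where $g=1$. By Section 2, it is the benchmark of $I_0$.

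**The alternatives.** Let $\mathcal L$ consist of the pairs $l=(k^\star,y^\star)$ with $J+2\le k^\star\le3J/2+1$ and $y^\star\in\mathcal Y\cap[\frac14,\frac34]^n$. Then
$$|\mathcal L|\ge(2\varepsilon)^{-1}(2\eta)^{-n}\ge c_mK(\varepsilon,\delta).$$
Fix $l$. For $1\le i\le n$ and $s\in\{-1,0,1\}^n$, put
$$d_i=r_i-r_0y_i^\star,\qquad\xi(s)=\tfrac\mu n(-s\cdot y^\star,\ s).$$
These definitions give
$$\xi(s)\cdot r=\tfrac\mu n\,s\cdot d,\qquad h_i(y_i^\star+t)-h_i(y_i^\star)=r_0t^2-2td_i.\tag{13}$$

The instance $I_l$ has two equally likely types.

- Type 1 has the *ordinary* actions $(\alpha_kb(y)-\xi(s),\,W_k)$ for all $k,y,s$. He also has the *distinguished* action $(\alpha_{k^\star}b(y^\star),\,W_{k^\star}+\varepsilon^2+\delta/\omega)$.
- Type 2 has the actions $(b(y)+\xi(s),\,0)$ for those pairs $(y,s)$ in which $s_i=\operatorname{sign}(y_i-y_i^\star)$ whenever $|y_i-y_i^\star|>\eta$.

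Every vector $q$ here and in $I_0$ has entries at least $7/(8n)$ and sum at most $45$. Hence all $m$ outcome probabilities are at least $7\omega/(8n)$, and all costs lie in $[0,1+\delta]$.

Let $s_i(r)$ be the sign of $y_i(r)-y_i^\star$ if this is nonzero, and the sign of $d_i$ otherwise. By (13) and the minimality of $y_i(r)$, we have $s_i(r)d_i=|d_i|$. So $(k(r),y(r),s(r))$ is a best ordinary action of type 1. Its payoff minus that of the distinguished action is $\omega(\Lambda(r)-\varepsilon^2)-\delta$, where
$$\Lambda(r)=\big[\phi_{k(r)}(g)-\phi_{k^\star}(g)\big]+\alpha_{k^\star}\big[b(y^\star)\cdot r-g\big]+\tfrac\mu n\|d\|_1.\tag{14}$$
All three terms are nonnegative. Put $\mathcal R_l=\{r:\Lambda(r)<\varepsilon^2\}$. The selection rule is as follows.

| | Type 1 | Type 2 |
|---|---|---|
| $r\notin\mathcal R_l$ | $(k(r),y(r),s(r))$ | $(y(r),s(r))$ |
| $r\in\mathcal R_l$ | distinguished action | $(y(r),0)$ |

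Outside $\mathcal R_l$ the two adjustments $\xi$ cancel, and the mean response is exactly $q_0(r)$.

**Lemma 4 (Thin regions).** If $r\in\mathcal R_l$, then
$$k^\star-\tfrac43<g/\varepsilon<k^\star+\tfrac13\qquad\text{and}\qquad\|y(r)-y^\star\|_\infty\le\eta.$$
In particular $|k(r)-k^\star|\le1$ and $k(r)>J$. Each $r$ lies in at most $3^{n+1}$ regions.

*Proof.* The first term of (14) is below $\varepsilon^2$. Comparing $k^\star$ with its two neighbors through (11) gives the bounds on $g$. In particular $g>1$.

The second term gives $\frac1n\sum_i[h_i(y_i^\star)-h_i(y_i(r))]<\varepsilon^2$. Each summand is at least $(r_i-r_0)/2$. This is trivial if $r_i<r_0$, and otherwise it follows from
$$h_i(y_i^\star)-h_i(1)=(1-y_i^\star)\big(2r_i-r_0(1+y_i^\star)\big).$$
By (10), $1<g\le3r_0+2\varepsilon^2$, so $r_0\ge1/4$.

Suppose $y_i(r)\ge y_i^\star+2\eta$. Convexity gives $h_i(y_i^\star+2\eta)\le h_i(y_i^\star+\eta)$. By (13), $d_i\ge\frac32r_0\eta$, and so $h_i(y_i^\star)-h_i(y_i^\star+\eta)\ge2r_0\eta^2$. The last two terms of (14) then sum to at least $r_0\eta(\eta+\mu)/n$. By (9) this is at least $\varepsilon^2$, a contradiction. The case $y_i(r)\le y_i^\star-2\eta$ is symmetric. ∎

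**Lemma 5 (The rule is admissible).** Every prescribed action exists and has deficit at most $\delta$. On $\mathcal R_l$, the distinguished action is type 1's only action of deficit at most $\delta$.

*Proof.* The claims about type 1 follow from the payoff difference stated before (14). For type 2, the pair $(y(r),s(r))$ is available by the definition of $s(r)$, and $(y(r),0)$ is available on $\mathcal R_l$ by Lemma 4.

Up to terms common to all his actions, type 2's payoff from $(y,s)$ is
$$-\tfrac\omega n\sum_{i}\big[h_i(y_i)+\mu s_id_i\big].$$
For the prescribed action, bracket $i$ is at most $h_i(y_i(r))+\mu|d_i|$. We claim that every available pair $(y,s)$ satisfies
$$h_i(y_i(r))+\mu|d_i|\le h_i(y_i)+\mu s_id_i+6\mu^2.\tag{15}$$
This is clear if $\mu=0$ or $s_id_i=|d_i|$. Otherwise $\mu\ge\eta$, and by symmetry we may take $d_i>0$ and $s_i\ne1$. Availability forces $t=y_i-y_i^\star\le\eta$. By (9), $y_i+\mu$ is then a grid point, and (13) gives
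$$h_i(y_i+\mu)-h_i(y_i)=r_0(2t\mu+\mu^2)-2\mu d_i\le6\mu^2-2\mu d_i.$$
This proves (15). Summing over $i$ bounds the deficit by $6\omega\mu^2\le\delta$. ∎

**Lemma 6 (Profits).** In $I_l$ we have $\mathrm{OPT}\ge\omega(6+\varepsilon/7)$. The expected profit is at most $\omega(6+\varepsilon/12)$ outside $\mathcal R_l$ and at most $\omega(6+3\varepsilon)$ inside it.

*Proof.* Take $r=\rho(1,y^\star)$ with $\rho>0$. Then $d=0$, $y(r)=y^\star$, and
$$g=\tfrac\rho n\sum_i\big(1+3y_i^\star-(y_i^\star)^2\big)\ge\tfrac{27}{16}\rho.$$
We can therefore choose $\rho\le1$ with $g=(k^\star+\frac1{24})\varepsilon$. This $r$ comes from a contract with $f_m=0$. By (11), $\Lambda(r)\le\varepsilon^2/2$, so type 1 must take the distinguished action. Since $d=0$, every action of type 2 has $q\cdot r\ge g$. Hence
$$\mathrm{OPT}\ge\tfrac\omega2(1+\alpha_{k^\star})g=\omega\Big(6+\frac1{4k^\star}\Big)\ge\omega(6+\varepsilon/7).$$

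The bound outside $\mathcal R_l$ is (12). Inside, (14) gives $\alpha_{k^\star}b(y^\star)\cdot r\le\alpha_{k^\star}g+\varepsilon^2$. By Lemma 4, the profit is at most
$$\tfrac\omega2\big[(1+\alpha_{k^\star})g+\varepsilon^2\big]\le\tfrac\omega2(12+4\varepsilon+\varepsilon^2)\le\omega(6+3\varepsilon).\qquad∎$$

*Proof of Proposition 1.* Fix a policy that satisfies the hypothesis, and write $K=K(\varepsilon,\delta)$. Let $N_l$ count the rounds with $r\in\mathcal R_l$. Lemma 6 gives
$$\mathfrak R_T(I_l)\ge\omega\varepsilon\big(T/20-3\,\mathbb E_lN_l\big).\tag{16}$$

Let $V$ be the expected number of rounds with $k(r)>J$ under $I_0$. By (12) and the hypothesis,
$$V\le\min\{T,\ 1200\,\mathfrak R_T(I_0)/\varepsilon\}\le1200\,c_m^\ast K/\varepsilon^2.$$
By Lemma 4, $\sum_l\mathbb E_0N_l\le3^{n+1}V$.

The outcome laws of $I_0$ and $I_l$ agree outside $\mathcal R_l$. Inside, their mean responses differ by $\frac12[\alpha_{k^\star}b(y^\star)-\alpha_{k(r)}b(y(r))]$, which has norm at most $C_m\varepsilon$ by Lemma 4 and (9). All outcome probabilities are bounded below, so the one-round $\chi^2$ divergence, and hence the KL divergence, is at most $C_m\varepsilon^2$. The KL chain rule and Pinsker's inequality give
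$$\mathbb E_lN_l\le\mathbb E_0N_l+C_mT\sqrt{\varepsilon^2\,\mathbb E_0N_l}.$$
Average over $l$, using Jensen's inequality, $|\mathcal L|\ge c_mK$, and $K\ge1/\varepsilon$:
$$\frac1{|\mathcal L|}\sum_l\frac{\mathbb E_lN_l}T\le C_m\Big(\frac1K+\sqrt{\frac{\varepsilon^2V}K}\Big)\le C_m\big(c_m^\ast+\sqrt{c_m^\ast}\big).$$
The constants $C_m$ here do not depend on $c_m^\ast$, so we can choose $c_m^\ast$ to make the right side at most $1/120$. By (16), some $l$ then has $\mathfrak R_T(I_l)\ge\omega\varepsilon T/40=\varepsilon T/4000$. ∎

## References

- Agarwal, A., Foster, D., Hsu, D., Kakade, S., and Rakhlin, A. (2013). Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*.
- Ai, R., Simchi-Levi, D., and Zhong, H. (2026). Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353.
- Bacchiocchi, F., Gan, J., Castiglioni, M., Marchesi, A., and Gatti, N. (2025). Contract design under approximate best responses. arXiv:2502.15523.
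- Dütting, P., Roughgarden, T., and Talgam-Cohen, I. (2021). The complexity of contracts. *SIAM Journal on Computing*.
- Gan, J., Han, M., Wu, J., and Xu, H. (2023). Robust Stackelberg equilibria. *EC*.
- Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.
- Haghtalab, N., Lykouris, T., Nietert, S., and Wei, A. (2022). Learning in Stackelberg games with non-myopic agents. arXiv:2208.09407.
- Ho, C.-J., Slivkins, A., and Vaughan, J. W. (2016). Adaptive contract design for crowdsourcing markets. *Journal of Artificial Intelligence Research*.
- Kleinberg, R., and Leighton, T. (2003). The value of knowing a demand curve. *FOCS*.
- Lin, T., and Chen, Y. (2024). Generalized principal-agent problem with a learning agent. arXiv:2402.09721.
- Locatelli, A., and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. *COLT*.
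- Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*.
- Zhu, B., Bates, S., Yang, Z., Wang, Y., Jiao, J., and Jordan, M. I. (2023). The sample complexity of online contract design. arXiv:2211.05732.
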